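# NEARLY MONOTONE STOCHASTIC CONVEX OPTIMIZATION AT OPTIMAL COST

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper treats the minimization of a convex, possibly nonsmooth expectation function from stochastic subgradients of norm at most $G$. A method is forbidden to visit any point, even for a trial, whose true objective value exceeds that of an earlier point by more than $\eta$.

Suppose that the law of an observation depends only on the point, and that the initial level set lies within distance $R$ of the solution set. Let $0<\eta\le\varepsilon\le GR/16$ and $\delta\le1/20$. We prove that, in every dimension, the number of observations needed to respect the prohibition and reach accuracy $\varepsilon$ with probability $1-\delta$ is $G^2R^2\ln(1/\delta)/(\varepsilon\eta)$, up to absolute constant factors. A simpler method, which costs a logarithmic factor more, also produces a strictly monotone minimizing sequence with high probability. Neither method uses function values.

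## NEARLY MONOTONE STOCHASTIC CONVEX OPTIMIZATION AT OPTIMAL COST

We study the problem

$$\min_{x\in E^n}F(x),\qquad F(x)=\mathsf E f(x,\omega),\tag{$*$}$$

where $F$ is finite and convex on the Euclidean space $E^n$ and has a nonempty set of minimizers $X^*$. As in stochastic quasigradient methods [2], an *observation* at a point $y$ is a random vector $\xi$ whose conditional mean, given the past, is a subgradient of $F$ at $y$. We assume $\|\xi\|\le G$ for a deterministic constant $G$. Observations are *stationary* if their conditional law depends only on $y$, as for $f_x(y,\omega)$ with a fresh $\omega$.

Chepurnoj [1] constructed a method for $(*)$ whose minimizing sequence is eventually monotone and has only optimal limit points. His method also samples values of $f$. His theorem gives no rate, and its monotonicity concerns only the accepted points. When an observation is an experiment on a working system, the trial points matter as well.

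We therefore call the *trajectory* of a method the sequence formed by $x_0$, all observation points in order, and the output if there is one. The *rise* of a sequence $z_0,z_1,\dots$ is

$$\sup_{s\le t}\,\bigl(F(z_t)-F(z_s)\bigr).$$

Let $\mathcal P(G,R)$ be the class of problems with stationary observations in which every $x$ with $F(x)\le F(x_0)$ lies within distance $R$ of $X^*$. A method *meets the requirement* $(\varepsilon,\eta,\delta)$ if the following holds on every problem of this class: with probability at least $1-\delta$, its trajectory has rise at most $\eta$ and its output $x$ satisfies $F(x)-\min F\le\varepsilon$.

Theorem 1 obtains the conclusions of Theorem 1 of [1] without function values, and adds monotonicity from the start, control of all trial points, and a rate. (In [1] the bound on $\xi$ may depend on the trajectory; here it is deterministic.) The main result is the pair of Theorems 2 and 3. For $0<\eta\le\varepsilon\le GR/16$ and $\delta\le1/20$, the least number of observations with which the requirement can be met is of order

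$$\frac{G^2R^2}{\varepsilon\,\eta}\,\ln\frac1\delta .$$

At $\eta=\varepsilon$ this is the order needed with no restriction on the trajectory [10, Proposition 1b]. Thus monotonicity up to the target accuracy costs only a constant factor, a smaller tolerance costs the factor $\varepsilon/\eta$, and tolerance zero is impossible. Although the requirement involves all pairs of visited points, no logarithm of their number appears. The constants in Theorem 2 are very large, and no practical claim is made for Algorithm 2.

Monotonicity has been studied in several other forms.

- Mhammedi [3] makes the outputs of a learning algorithm monotone with high probability, but places no restriction on the candidates that are tested.
- Papini, Pirotta and Restelli [4] guarantee improvement at every update by relying on smoothness.
- In [5, 6] it is the decision variable that must be monotone. Our lower bound uses a stopping-time comparison in the spirit of [5].
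- The closest quantitative tools are the last-iterate bounds for stochastic gradient methods [7, 8]. They can be restarted from intermediate iterates, as is done in [9] for smooth functions. This is a natural way to bound the rise, but the bounds themselves and the union over iterates introduce logarithms of the number of steps.

We know of no earlier determination of the complexity above.

The idea of the methods is as follows. Algorithm 1 moves in short blocks. Within a block the increments are chosen by online gradient descent [12], a device due to Cutkosky, Mehta and Orabona [11]. One bad block can spoil the whole trajectory, so each block is made reliable at a logarithmic price.

Algorithm 2 avoids this price. It follows the antigradient of an affine minorant of $F$ and allows only small lateral corrections, so that noise alone cannot carry it uphill. A cumulative-sum test [14] with growing batches watches for real ascents. Each ascent found supplies a new minorant, which shortens the gradient by Wolfe's aggregation step [13]. An ascent that shortens the gradient only slightly must involve large subgradients, and is therefore easier to notice. For this reason the probabilities of overlooking an ascent have a small sum, however long the run.

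We use the following notation:

- $F^*$ is the minimal value of $F$, and $\Pi$ is the projection onto the unit ball;
- $\xi_t$ is an observation at $y_t$, and $g_t$ is its conditional mean;
- $I$ is an interval of consecutive indices, and $|I|$ is its length;
- a *minorant* is an affine function $A\le F$, for example $A_I(y)=|I|^{-1}\sum_{t\in I}[F(y_t)+\langle g_t,y-y_t\rangle]$;
- $C$ and $c$ are positive absolute constants, independent of the constants $\alpha,K_0,c_0$ of Algorithm 2, whereas $O(\cdot)$ may depend on these three.

Both algorithms are built on one recursion. Given $h,\gamma>0$, an integer $T$, a point $y_0$, vectors $\|q\|\le G$ and $\|u\|\le1$, and $0<\rho\le1$, put $B=\gamma T$ and $w_1=0$. For $t=1,\dots,T$ let

$$v_t=u+\rho w_t,\quad y_t=y_{t-1}+\frac hB v_t,\quad \zeta_t=\frac{\xi_t-q}{B},\quad w_{t+1}=\Pi(w_t-\zeta_t).\tag{1}$$

A *call* from $x$ with parameters $(h,\gamma,T)$ runs (1) with $y_0=x$, $q=u=0$ and $\rho=1$. It *succeeds*, and returns $y_t$, at the first $t$ for which $Z_t=\sum_{s\le t}\langle\zeta_s,w_s\rangle\le-2$. If there is no such $t\le T$, it *fails* and returns $x$.

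## DESCRIPTION of Algorithm 1.

Choose positive sequences $h_i,\gamma_i,b_k$ and a point $x_0$. Put $p=i=0$ and $k=1$.

**Step 1** Make a call from $x_p$ with parameters $(h_i,\gamma_i,\lceil b_k/\gamma_i^2\rceil)$.

**Step 2** If it succeeds, take the returned point as $x_{p+1}$ and increase $p$ by one. If it fails, increase $i$ by one.

**Step 3** Increase $k$ by one and return to Step 1.

## THEOREM 1

*Let $F$ have bounded level sets, and let $h_i$ and $\gamma_i$ be nonincreasing and tend to zero. Suppose that*

$$\sigma=2\sum_k\exp\bigl(-b_k/(160G^2)\bigr)<\infty ,$$

*which holds for every $G$ if $b_k/\ln k\to\infty$. The observations need not be stationary.*

*(a) With probability one, either $\{x_p\}$ is finite and its last point lies in $X^*$, or all its limit points lie in $X^*$. From some call on, each new $x_p$ has a strictly smaller value of $F$, and the part of the trajectory beginning with a call of index $i$ has rise at most $8h_i$.*

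*(b) If $\sigma\le\delta\le1/2$, then with probability at least $1-\delta$ both monotonicity properties hold from the first call.*

*(c) Let the initial level set lie within distance $R$ of $X^*$, and let $\eta>0$, $\delta\le1/2$. Take $\gamma_i=2^{-i}G$, $h_i=\min\{\eta/8,\gamma_iR\}$ and $b_k=160G^2\ln(4k^2/\delta)$. With probability at least $1-\delta$, the conclusion of (b) holds and every accuracy $\varepsilon\le GR/16$ is reached within*

$$O\Bigl(\frac{G^2R^2}{\varepsilon\min\{\varepsilon,\eta\}}\ln\frac{GR/\eta+\ln(GR/\varepsilon)}{\delta}\Bigr)$$

*observations.*

**PROOF** For the recursion (1) put

$$\lambda=\frac{\gamma^2T}{160G^2},\qquad d_t=\frac{g_t-q}{B},\qquad S_I=\sum_{t\in I}d_t,\qquad X_I=\sum_{t\in I}\langle d_t,v_t\rangle .$$

The *noise* of estimates $\hat d_t$ along vectors $z_t$ with $\|z_t\|\le2$ is the largest, over all $I$, of the numbers $\|\sum_I(\hat d_t-d_t)\|$ and $|\sum_I\langle\hat d_t-d_t,z_t\rangle|$. Let $\nu$ be the noise of $\zeta_t$ along $w_t$, and put $r=3+2\nu$.

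**STATEMENT 1** Let $\lambda\ge1$. Conditionally on the past,

$$\mathsf P(\nu>z)\le2\exp(-\lambda z^2).\tag{2}$$

If $y_t$ and $z_t$ are fixed and each $\hat d_t$ is formed from the mean of $\mu$ fresh observations with mean $g_t$, the same bound holds for the noise with $\mu\lambda$ in place of $\lambda$. For every $I$,

$$\sum_I\langle\zeta_t,w_t\rangle\le3-\Bigl\|\sum_I\zeta_t\Bigr\|,\qquad \sum_I\langle d_t,w_t\rangle\le r-\|S_I\|.\tag{3}$$

For $1\le s\le t$, and on the right also for $s=0$,

$$h\,(X_{[s,t-1]}-1)\le F(y_t)-F(y_s)-\langle q,y_t-y_s\rangle\le hX_{[s+1,t]}.\tag{4}$$

We use Pinelis's inequality [15]: a martingale in a Euclidean space that starts at zero and has $T$ increments of norm at most $b$ reaches norm $z$ with probability at most $2\exp(-z^2/(2Tb^2))$. Apply it to the pairs $(\hat d_t-d_t,\langle\hat d_t-d_t,z_t\rangle)$, for which $b^2=20G^2/B^2$. An interval sum is the difference of two partial sums, and (2) follows. For means there are $\mu T$ increments of norm at most $b/\mu$.

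Both $\sum\|\zeta_t\|^2$ and $\sum\|d_t\|^2$ are at most $1/(40\lambda)$. For $\|w\|\le1$,

$$2\langle\zeta_t,w_t-w\rangle\le\|w_t-w\|^2-\|w_{t+1}-w\|^2+\|\zeta_t\|^2 .$$

Summing over $I$ and choosing the best $w$ gives the first inequality in (3). The second follows from the definition of $\nu$.

Finally, $\langle g_{t-1},y_t-y_{t-1}\rangle\le F(y_t)-F(y_{t-1})\le\langle g_t,y_t-y_{t-1}\rangle$ and $\|v_t-v_{t-1}\|\le\|\zeta_{t-1}\|$. Summation gives (4). Statement 1 is proved.

A call is *accurate* if $\lambda\ge1$ and $\nu\le1$.

**STATEMENT 2** In an accurate call from $x$, all points satisfy $|F(y_t)-F(x)|\le4h$. If the call succeeds, the returned point $y$ satisfies $F(y)\le F(x)-h$ and $\|y-x\|\le h/\gamma$. If it fails, the minorant $A=A_{[1,T]}$ satisfies

$$\|\nabla A\|\le6\gamma,\qquad F(x)-A(x)\le13h,\tag{5}$$

and hence $F(x)-F^*\le13h+6\gamma\operatorname{dist}(x,X^*)$.

By (3), $Z_t\le3$. Until the call stops, $Z_{t-1}>-2$. Since $y_1=x$, inequality (4) gives $h(Z_{t-1}-2)\le F(y_t)-F(x)\le h(Z_t+1)$. Each step has length at most $h/(\gamma T)$. This proves the first two claims.

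If the call fails, all $Z_t$ lie in $(-2,3]$. Then (3) gives $\|S_I\|\le9$ for every $I$, and $\|S_{[1,T]}\|\le6$. It remains to note that $\nabla A=\gamma S_{[1,T]}$ and

$$F(x)-A(x)=\frac1T\sum_t\bigl(F(x)-F(y_t)\bigr)+\frac hT\sum_s\langle S_{[s,T]},w_s\rangle\le4h+9h .$$

Statement 2 is proved.

By (2) and the Borel–Cantelli lemma, almost surely all calls from some call on are accurate. From then on the values $F(x_p)$ decrease strictly, and the points $x_p$ stay in a bounded set. Each success lowers $F$ by at least $h_i$, so $i\to\infty$. The bound for failed calls now shows that the value at the current point tends to $F^*$. The bound on the rise follows from $|F(y_t)-F(x_p)|\le4h_i$. This proves (a).

In (b), all calls are accurate with probability at least $1-\delta$.

In (c) we have $\sigma\le\delta$ and $F(x_0)-F^*\le GR$. When all calls are accurate, $F(x_p)-F^*\le19\gamma_iR$ after the failure with index $i$. Thus index $i$ is used in $O(1+\gamma_iR/\eta)$ calls. Summing their lengths up to the first $i$ with $19\gamma_iR\le\varepsilon$ gives the bound. Theorem 1 is proved.

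We now remove the superfluous logarithm.

## DESCRIPTION of Algorithm 2.

Let $\kappa=1/200$. The absolute constants $\alpha$ and $K_0$ are large, with $K_0$ chosen after $\alpha$, and $c_0$ is small. Let $m$ be the least integer with $2^{-m}G\le\varepsilon/(48R)$. The algorithm starts from $x=x_0$, performs stages $i=0,\dots,m$, and outputs the final $x$. In stage $i$ put

$$\gamma=2^{-i}G,\qquad h=c_0\eta\,2^{-(m-i)/2},\qquad \beta=c_0\delta\,2^{-(m-i)},\qquad K=\gamma R/h,$$

$$T=\Bigl\lceil\frac{160\alpha G^2}{\gamma^2}\ln\frac1\beta\Bigr\rceil,\qquad T'=\Bigl\lceil\frac{160\alpha G^2}{\gamma^2}\ln\frac K\beta\Bigr\rceil,$$

$$J=\lfloor(\log_2K)/10\rfloor,\qquad M=8^J,\qquad\rho=M^{-1/9}.$$

Thus $\rho$ is of order $K^{-1/30}$. Calls have parameters $(h,\gamma,T')$. After each call or pass, $x$ is replaced by the returned point.

**Step 1** If $i=0$ or $K<\max\{K_0,1/\beta\}$, go to Step 5.

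**Step 2** Make $M$ new observations at each point of the failed call that ended the preceding stage. Let $q$ be the mean of all of them.

**Step 3** If $\|q\|<\gamma/4$, go to Step 5. Otherwise make a pass from $x$, as described below.

**Step 4** If the pass made fewer than $T$ steps, make one call, and end the stage if that call fails. Return to Step 3.

**Step 5** Make calls until one fails, and end the stage.

A *pass* runs (1) with $y_0=x$, the above $h,\gamma,T,\rho$, the current $q$, and $u=-q/\|q\|$. It goes no further than the index $\tau$, defined as the first $t$ with $\|\sum_{s\le t}\zeta_s\|\ge\rho^{-2}$, or as $T$ if there is none.

The observations used in (1) are called *steering* observations. Additional observations give estimates $\hat d_t$, and hence $\hat S_I$ and $\hat X_I$. They are governed by a level $j$. With probability $1/M$ the pass is *audited* and starts at level $J$. Otherwise it starts at level 1.

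**Rule 1** (level $j<J$). At the current index $t$, form $\hat d_t$ from $8^j$ new observations at $y_t$. Test whether

$$\hat X_I\le\kappa2^{-j}\quad\text{and}\quad\|\hat S_I\|\le8^j$$

for all intervals $I$ of indices processed at level $j$, using the estimates of that level. If so, $t$ is *cleared* at level $j$ and the pass moves on. If not, increase $j$ by one and process $t$ again. If $\tau$ is cleared, put $e=\tau$ and return $y_e$.

**Rule 2** (level $J$, reached at index $t_0$). To *inspect* an index $t$ is to form $\hat d_t$ from $M$ new observations at $y_t$. Inspect $t_0,t_0-1,\dots$, stopping after an index $s$ such that $s=1$ or $\hat X_{[s,t_0]}<-6\kappa$. Then put $e=t_0$. While $e<\tau$ and $\hat X_I<6\kappa$ for all inspected intervals $I$, increase $e$ by one, continue (1) to that index, and inspect it. Return $y_e$.

**Rule 3** (after Rule 2). Call an inspected interval *admissible* if

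$$\langle\hat S_I,u\rangle\ge\tfrac\rho2\|\hat S_I\|+\rho .$$

If there are admissible intervals, make a *correction*: replace $q$ by a point of least norm in the union of the segments $[q,\,q+B\hat S_I/|I|]$ over admissible $I$.

The algorithm is halted if it would exceed the number of observations stated in the next theorem.

## THEOREM 2

*Let $0<\eta\le\varepsilon\le GR/16$ and $0<\delta\le1/20$. In every dimension, Algorithm 2 meets the requirement $(\varepsilon,\eta,\delta)$ on $\mathcal P(G,R)$ with at most*

$$O\Bigl(\frac{G^2R^2}{\varepsilon\eta}\ln\frac1\delta\Bigr)$$

*observations.*

**PROOF** We analyse the algorithm without the halting rule and show that, with probability at least $1-\delta$, it succeeds within the stated number of observations.

We first study a single pass, with $\gamma/4\le\|q\|\le13\gamma$. Here $K\ge K_0$, and inequalities valid for large $K$ are used freely. We have $\lambda\ge\alpha\ln(1/\beta)$. We take $\alpha$ so large that $\lambda\kappa^2\ge11$, which also ensures $|\langle d_t,v_t\rangle|\le\kappa$ for each $t$.

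By stationarity, the randomness of a pass may be generated in the following order. First generate the steering observations up to $\tau$, whether or not the pass will get that far; we call this the *path*. Then generate independently the audit decision and, for each $j\le J$ and $t\le\tau$, a mean of $8^j$ observations at $y_t$. The pass uses each mean at most once. Let $\nu_j$ be the noise of the level $j$ estimates along $v_t$. Given the path, Statement 1 yields

$$\mathsf P(\nu_j>z)\le2\exp(-8^j\lambda z^2).\tag{6}$$

All intervals below lie in $[1,\tau]$. Put $H=\max_I\|S_I\|$. By (3),

$$X_I\le\langle S_I,u\rangle-\rho\|S_I\|+\rho r.\tag{7}$$

The pass is *accurate* if $r\le\ln K$ and $\nu_J\le\rho^4$. The first condition implies $H\le3\rho^{-2}$, by the definition of $\tau$. In an accurate pass, (7) shows that

$$I\text{ inspected and }X_I\ge\kappa\quad\Longrightarrow\quad\langle\hat S_I,u\rangle\ge\rho\|\hat S_I\|+\kappa/4,\tag{8}$$

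and such an interval is admissible.

The path is *deficient* if $\langle S_I,u\rangle\ge\frac\rho2\|S_I\|+2\rho$ for some $I$. It is *dangerous* if $X_I\ge4\kappa$ for some $I$.

For a dangerous path, choose such an interval $[a,b]$ with the least $b$, and then with the greatest $a$. Let $I_1$ be its shortest initial part with $X_{I_1}\ge\kappa$, and let $I_2$ be the rest. Then $X_{I_1}<2\kappa$ and $X_{I_2}>2\kappa$. Put

$$L=\max\{1,\|S_{I_1}\|\}.$$

A *miss* occurs if the path is dangerous and the index $b$ is cleared.

**STATEMENT 3** Every correction lowers $\|q\|^2$ by at least $c\gamma^2\rho^2$. An accurate pass without a miss has the following further properties.

(a) $X_I\le12\kappa$ for all $I\subset[1,e]$. Moreover $F(y_e)\le F(x)+h/16$, and $F(y_e)\le F(x)-h/16$ if $e=T$.

(b) Its trajectory, from $x$ to the returned point, has rise at most $Ch$.

(c) If its path is dangerous, it makes a correction that lowers $\|q\|^2$ by at least $c\gamma^2/L^2$.

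For admissible $I$ put $\tilde d=B\hat S_I/|I|$, so that $\langle\tilde d,u\rangle\ge\gamma\langle\hat S_I,u\rangle>0$. Minimizing $\|q+\theta\tilde d\|^2$ over $\theta\in[0,1]$ lowers $\|q\|^2$ by at least

$$\min\Bigl\{\frac{\|q\|^2\langle\tilde d,u\rangle^2}{\|\tilde d\|^2},\ \|q\|\langle\tilde d,u\rangle\Bigr\}\ge\frac{\gamma^2}{16}\min\Bigl\{\frac{\langle\hat S_I,u\rangle^2}{\|\hat S_I\|^2},\ \langle\hat S_I,u\rangle\Bigr\}.\tag{9}$$

This gives the first claim.

(a) Since there is no miss, an interval of cleared indices has $X_I<4\kappa$. An interval in $[t_0,e-1]$ has $X_I<7\kappa$ by Rule 2, and the index $e$ contributes at most $\kappa$. Hence $X_I\le12\kappa\le1/16$. Also

$$\langle q,y_t-y_{t-1}\rangle\le-(1-\rho)\|q\|h/B\le-h/(8T).$$

The remaining claims of (a) follow from (4).

(b) The same argument gives $F(y_t)\le F(y_s)+h/16$ for $s\le t\le e$. It remains to consider the points revisited in Rule 2. An index $s<t_0$ is inspected only if $\hat X_{[s+1,t_0]}\ge-6\kappa$, which implies $X_{[s,t_0-1]}\ge-9\kappa$. Since $\|y_{t_0}-y_s\|\le2h/\gamma$, the left inequality in (4) gives $F(y_s)\le F(y_{t_0})+28h$. This proves (b).

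(c) As $b$ is not cleared, level $J$ is reached at some $t_0\le b$. By the choice of $[a,b]$, intervals ending before $b$ have $X_I<4\kappa$, and $X_{[a,t]}>0$ for $a\le t\le b$. Thus for $a<s\le t_0$,

$$X_{[s,t_0]}=X_{[a,t_0]}-X_{[a,s-1]}>-4\kappa .$$

So the backward inspection reaches $a$ if $a\le t_0$. The forward inspection cannot stop before $b$. Therefore $I_1$ is inspected. Now apply (8) and (9), with $\|\hat S_{I_1}\|\le2L$. Statement 3 is proved.

**STATEMENT 4** Given the past and a dangerous path, the probability of a miss is at most $\beta^{\alpha\kappa^2}/L^2$.

Let $l\ge1$ be the least integer with $8^{l+1}\ge L$. Suppose that

$$\nu_j\le8^l2^{-j-1}\ \text{ for }j<l,\qquad\nu_j\le\kappa2^{-j}\ \text{ for }j\ge l,\tag{10}$$

and that $b$ is cleared. We show first that the last index of $I_1$ is cleared at a level at least $l$. This is trivial for $l=1$. For $l\ge2$ we have $\|S_{I_1}\|>8^l$. If all of $I_1$ were cleared below level $l$, splitting it by levels would give

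$$\|S_{I_1}\|\le\sum_{j<l}(8^j+\nu_j)<8^l ,$$

which is impossible.

Consequently all of $I_2$ is cleared at levels $j\ge l$. Splitting it by levels gives $X_{I_2}\le\sum_{j\ge l}2\kappa2^{-j}\le2\kappa$, a contradiction. So a miss requires (10) to fail. By (6) and $\lambda\kappa^2\ge11$, this has probability at most

$$\sum_{j<l}2\exp(-\lambda2^j64^l/4)+\sum_{j\ge l}2\exp(-\lambda\kappa^22^j)\le8\exp(-\lambda\kappa^22^l)\le64^{-l-1}\exp(-\lambda\kappa^2).$$

Statement 4 is proved.

**STATEMENT 5** A pass makes at most $CMT$ observations. Given the past and a path that is not deficient and has $r\le\ln K$, their expected number is at most $CT(1+H)$.

A pass whose final level is $j$ makes at most $C8^jT$ observations, which proves the first claim. For the second, let $j_1=\lfloor J/4\rfloor$. By (7), and because $\rho=2^{-J/3}$,

$$X_I\le2\rho+\rho\ln K\le\kappa2^{-j_1-1},\qquad H+1\le8^{j_1}.\tag{11}$$

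Let $j_0\ge1$ be the least integer with $8^{j_0}\ge H+1$. A level $j\in[j_0,j_1]$ can be left only if $\nu_j>\kappa2^{-j-1}$. By (6) this has probability at most $2\exp(-2^j)$. Counting the audit as well, the expected number of observations is at most

$$CT\Bigl(8^{j_0}+\sum_j8^{j+1}\exp(-2^j)+M\exp(-2^{j_1})+1\Bigr)\le CT(1+H).$$

Statement 5 is proved.

We turn to a whole stage. Note that $\gamma R>\varepsilon/96$, so $K\ge1$ when $c_0$ is small. Assume that the stage starts with $F(x)-F^*\le150\gamma R$. If $i\ge1$, assume also that the preceding stage ended with an accurate failed call. All probabilities are conditional on the history at the start of the stage.

A *cycle* is either a pass together with its call in Step 4, if there is one, or a single call in Step 5.

**STATEMENT 6** There is an event of probability at least $1-3\beta$ on which the stage ends with an accurate failed call and its trajectory has rise at most $Ch$.

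We consider only the first $\lceil2500K\rceil$ cycles. By (2), for large $\alpha$ all their calls are accurate except with probability $\beta$.

Suppose that Step 2 is performed, so that $K\ge\max\{K_0,1/\beta\}$. Let $A$ be the minorant (5) supplied by the preceding stage. It satisfies $\|\nabla A\|\le12\gamma$ and $F(x)-A(x)\le13h$. Index the passes by $k$. The following four properties hold together except with probability $1/K\le\beta$.

1. The initial $q$ satisfies $\|q-\nabla A\|\le\rho\gamma$, and all passes are accurate.
2. $\sum_kr_k\le CK$.
3. If there are $\lceil\rho^{-12}\rceil$ deficient passes, then at least $\rho^{-3}/2$ of the first $\lceil\rho^{-12}\rceil$ are audited.
4. The number of observations in the passes exceeds by at most $KT$ the sum of their conditional expectations, each taken given the past and the path.

Indeed, by (2) and (6), property 1 fails with probability at most

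$$2\exp(-M\rho^2/4)+CK\bigl[\exp(-(\ln K-3)^2/4)+\exp(-1/\rho)\bigr].$$

By (2), the conditional mean of $\exp(r_k)$ is at most $C$, so Markov's inequality gives property 2 except with probability $\exp(-K)$. The audit decisions of successive deficient passes are independent trials with success probability $\rho^9$, so property 3 fails with probability at most $\exp(-\rho^{-3}/8)$. By Azuma's inequality and Statement 5, property 4 fails with probability at most $\exp(-cK/M^2)$, where $M^2\le K^{0.6}$.

Under property 1 we have $\|q\|\le13\gamma$ initially, and corrections only decrease this norm.

Next we bound the probability of a miss. Let $\mathcal E_k$ be the event that the initial $q$ is as in property 1, that pass $k$ takes place with a dangerous path, and that all earlier passes are accurate and have no miss. This event is determined by the past and the path of pass $k$. If $\mathcal E_k$ and a later $\mathcal E_{k'}$ both occur, then by Statement 3(c) pass $k$ lowers $\|q\|^2$ by at least $c\gamma^2/L_k^2$. The total decrease is at most $169\gamma^2$, and $L_k\ge1$. Hence, surely,

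$$\sum_k\mathbf 1_{\mathcal E_k}L_k^{-2}\le C.$$

By Statement 4, the probability that property 1 holds and some miss occurs is at most

$$\beta^{\alpha\kappa^2}\,\mathsf E\sum_k\mathbf 1_{\mathcal E_k}L_k^{-2}\le C\beta^{\alpha\kappa^2}\le\beta$$

for large $\alpha$. The number of passes does not enter this estimate.

Exclude all the exceptional events above. By Statements 2 and 3, every cycle has rise at most $Ch$, and every cycle that does not end the stage lowers $F$ by at least $h/16$. Since $F(x)-F^*\le150Kh$ at the start, the stage ends within the cycles considered. The points revisited in Step 2 have values within $4h$ of $F(x)$. So the whole stage has rise at most $Ch$. Statement 6 is proved.

**STATEMENT 7** On the event of Statement 6, the stage makes $O(KT)$ observations.

If $i=0$, then $|Z_t|\le G/\gamma=1$, so the first call fails; it costs $T'=O(KT)$. If $K<\max\{K_0,1/\beta\}$, then $T'=O(T)$ and there are $O(K)$ calls. It remains to treat a stage that performs Step 2.

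*Deficient passes are few.* By Statement 3 there are at most $C\rho^{-2}$ corrections. Every audited deficient pass makes one. Indeed, if $e=\tau$, the interval that makes the path deficient is inspected and is admissible. If $e<\tau$, some inspected interval has $X_I\ge5\kappa$, and (8) applies. Property 3 therefore shows that at most $\rho^{-12}$ passes are deficient. By (11), every other pass has $e=\tau$.

*The vector $q$ stays close to the gradient of a minorant.* When a correction replaces $q$ by $q'=q+\theta B\hat S_I/|I|$, replace $A$ by $A'=(1-\theta)A+\theta A_I$. These minorants are used only in the proof. Since $q'$ is the point of least norm on a segment containing $q$, we have $\|q'-q\|\le\|q\|$. Also $\|\hat S_I\|\ge\rho$. Therefore

$$\theta B/|I|\le13\gamma/\rho.\tag{12}$$

From

$$\nabla A'-q'=(1-\theta)(\nabla A-q)+\theta B(S_I-\hat S_I)/|I|$$

we see that each correction adds at most $13\gamma\rho^3$ to $\|\nabla A-q\|$. Hence throughout the stage

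$$\|\nabla A-q\|\le C\rho\gamma,\qquad\|\nabla A\|\le14\gamma .$$

*The error of the minorant.* We follow the quantity $\Delta=F(x)-A(x)\ge0$, which is initially at most $13h$. At a correction,

$$F(y_e)-A_I(y_e)=\frac1{|I|}\sum_{s\in I}\bigl[F(y_e)-F(y_s)-\langle q,y_e-y_s\rangle\bigr]-\frac B{|I|}\sum_{t\le e}\langle S_{I\cap[1,t-1]},\,y_t-y_{t-1}\rangle .$$

The first term is at most $h/16$, by (4) and Statement 3(a). The last sum has absolute value at most $2Hh/\gamma$. By (12) and $H\le3\rho^{-2}$, a correction increases $\Delta$ by at most $C\rho^{-3}h$.

The motion during a pass increases $\Delta$ by at most $hX_{[1,e]}+C\rho h$, by (4). A call increases it by at most $13h$, by Statement 2. Apart from its correction, a cycle with a deficient pass thus adds at most $Ch$.

For a pass that is not deficient, apply (3) to an interval attaining $H$ and to the two intervals beside it. This gives

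$$X_{[1,\tau]}\le\tfrac\rho2H+2\rho+\rho(3r-H)\le\rho(4r-H/2).$$

A call follows only if $\tau<T$. In that case $H\ge\rho^{-2}/2$, and so $13h\le\rho Hh/4$. Apart from its correction, the cycle therefore adds at most $\rho h(Cr-H/4)$ to $\Delta$.

Write $\sum'$ for the sum over passes that are not deficient. By property 2, after the last cycle containing a pass,

$$0\le\Delta\le Ch\,(\rho^{-12}+\rho^{-5}+\rho K)-\frac{\rho h}4{\sum}'H_k .$$

Since $\rho^{-13}\le K$, it follows that

$${\sum}'H_k\le CK,\qquad\Delta\le C\rho Kh.\tag{13}$$

*Counting observations.* By Statement 5, property 4 and (13), the passes use at most

$$KT+C\rho^{-12}MT+CT{\sum}'(1+H_k)\le CKT$$

observations, because $\rho^{-12}M\le K^{0.7}$.

The number of calls in Step 4 is at most $\rho^{-12}+2\rho^2\sum'H_k\le C\rho K$. If Step 5 is reached, then $\|\nabla A\|\le\gamma/2$. By Statement 2 each successful call then lowers $\Delta$ by at least $h/2$, so (13) allows at most $C\rho K$ calls there.

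Each call costs at most $CT\ln K$ observations, and Step 2 costs at most $CMT\ln K$. Both $\rho K\ln K$ and $M\ln K$ are at most $CK$. Statement 7 is proved.

To join the stages, we check that an accurate failed call from $x$ implies

$$F(x)-F^*\le26h+12\gamma R+\max\{0,F(x)-F(x_0)\}.\tag{14}$$

If $F(x)\le F(x_0)$, this follows from Statement 2. If $F(x_0)-F^*\le12\gamma R$, it is immediate. In the remaining case, convexity on the segment from $x$ to its projection on $X^*$ gives

$$\operatorname{dist}(x,X^*)\le R\,\frac{F(x)-F^*}{F(x_0)-F^*}\le\frac{F(x)-F^*}{12\gamma},$$

and Statement 2 yields $F(x)-F^*\le26h$.

Now argue by induction on the stages, writing $\gamma_i,h_i,\beta_i$ for their parameters. Stage 0 starts with $F(x_0)-F^*\le GR$. Consecutive stages share an endpoint, so the rise of the trajectory is at most the sum of the rises of the stages. For small $c_0$ this sum is at most $C\sum_ih_i\le\eta/2$. By (14), stage $i\ge1$ then starts with $F(x)-F^*\le50\gamma_iR+\eta\le150\gamma_iR$, as was assumed.

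The total probability of the exceptional events is at most $3\sum_i\beta_i\le\delta$. Outside them, (14) bounds the error of the output by $26c_0\eta+\varepsilon/4+\eta/2\le\varepsilon$. By Statement 7 the number of observations is

$$\sum_{i=0}^mO\Bigl(\frac{G^2R}{\gamma_ih_i}\ln\frac1{\beta_i}\Bigr)=O\Bigl(\frac{G^2R^2}{\varepsilon\eta}\sum_{s\ge0}2^{-s/2}\Bigl(s+\ln\frac1\delta\Bigr)\Bigr).$$

Theorem 2 is proved.

This bound cannot be improved by any method that uses subgradient observations alone.

## THEOREM 3

*Let $0<\eta\le\varepsilon\le GR/16$ and $0<\delta\le1/20$. In any dimension, a possibly randomized method that meets the requirement $(\varepsilon,\eta,\delta)$ on $\mathcal P(G,R)$ with at most $N$ observations has*

$$N\ge\frac{G^2R^2}{1152\,\varepsilon\eta}\ln\frac1\delta .$$

*In particular, no finite $N$ suffices for $\eta=0$.*

**PROOF** Put $\gamma=8\varepsilon/R\le G/2$ and $\ell=\eta/\gamma\le R/8$. Take $x_0=0$, and write $z$ for the first coordinate of a point. For $\theta\in[0,R]$ let $F_\theta=\gamma|z-\theta|$. An observation is $\pm G$ times the first coordinate vector, and its first coordinate has mean $-\gamma$ for $z\le\theta$ and $\gamma$ for $z>\theta$. These problems belong to $\mathcal P(G,R)$. Let $\mathsf P_\theta$ be the law of the run on $F_\theta$, and let $z_0=0,z_1,\dots$ be the first coordinates of the trajectory.

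For $\theta\le R/2$, let $t_\theta$ be the first index with $z_t>\theta+2\ell$. Let $V_\theta$ be the event that $t_\theta$ exists and

$$|z_{t_\theta}-\theta|>|z_s-\theta|+\ell\quad\text{for some }s<t_\theta .$$

On $V_\theta$ the rise for $F_\theta$ exceeds $\eta$, so $\mathsf P_\theta(V_\theta)\le\delta$.

**STATEMENT 8** $\displaystyle\int_0^{R/2}\mathsf P_R(V_\theta)\,d\theta\ge(1-\delta)R/6$.

Under $\mathsf P_R$, with probability at least $1-\delta$ the output has $z\ge7R/8$. Then $t_\theta$ exists for all $\theta\le R/2$.

Let $z'<z''$ be consecutive record maxima of the sequence $z_t$, counting $z_0$ as a record. Let $\theta\le R/2$ lie in the first third of $[z',z'']$. The value $z_{t_\theta}$ is a record that is at least $z''$, so it comes after $z'$, and $z_{t_\theta}-\theta\ge2(\theta-z')$. Hence

$$|z_{t_\theta}-\theta|-|z'-\theta|\ge(z_{t_\theta}-\theta)/2>\ell ,$$

and $V_\theta$ occurs. These first thirds cover at least a third of $[0,R/2]$. Statement 8 is proved.

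The event $V_\theta$ is decided before any observation is made at the index $t_\theta$. Until then, the laws of an observation under $\mathsf P_R$ and $\mathsf P_\theta$ differ only at points with $z\in(\theta,\theta+2\ell]$. At such a point their Kullback–Leibler divergence is

$$\frac\gamma G\ln\frac{G+\gamma}{G-\gamma}\le\frac{3\gamma^2}{G^2}.$$

Let $n_\theta$ be the number of observations made at such points. The chain rule and the data-processing inequality give

$$\frac{3\gamma^2}{G^2}\,\mathsf E_R\,n_\theta\ge\mathsf P_R(V_\theta)\ln\frac1\delta-\ln2 .$$

Each observation is counted for a set of $\theta$ of length at most $2\ell$, so $\int n_\theta\,d\theta\le2\ell N$. Integrating over $[0,R/2]$ and using Statement 8 and $\delta\le1/20$, we obtain

$$\frac{6\gamma^2\ell N}{G^2}\ge\frac{(1-\delta)R}6\ln\frac1\delta-\frac R2\ln2\ge\frac R{24}\ln\frac1\delta .$$

Since $\gamma^2\ell=8\varepsilon\eta/R$, this is the stated bound. A method that meets the requirement with $\eta=0$ meets it for every $\eta>0$, which gives the last claim. Theorem 3 is proved.
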